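\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Stabilized SQP Methods in Hilbert Spaces:\\
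Sharp Rates for Every Constraint Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uihlein and Wollner proved that the stabilized SQP method in Hilbert spaces
converges quadratically if the derivative of the constraint is a Fredholm
operator. We remove this assumption and determine the speed of the method for
an arbitrary derivative. With a computable choice of the stabilization
parameter, the number of steps needed for accuracy $\eps$ is at most a constant
times an explicit integral over the gaps in the spectrum of the derivative.
Neither this constant nor the radius of convergence depends on the spectrum.
For every spectrum, no parameter choice that keeps the multipliers bounded is
faster in the worst case. A closed range gives quadratic convergence, and in the
Fredholm case we obtain a bound of order $\log\log(1/\eps)$ that is independent
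of the smallest nonzero singular value.
\end{abstract}

\section{Introduction}

Constraints given by partial differential equations can degenerate in two ways.
The linearized equation may lose surjectivity in finitely many directions, as it
does at a resonance. It may also fail to have a closed range, as it does when
the final state of a diffusion process is prescribed. Both situations are
covered by the problem
\begin{equation}\label{P}\tag{P}
  \min\ f(x)\quad\text{s.t.}\quad G(x)\in K,
\end{equation}
where $X,Y$ are real Hilbert spaces, $f:X\to\mathbb R$, $G:X\to Y$, and
$K\subseteq Y$ is a finitely generated cone.

The stabilized sequential quadratic programming (SQP) method of
Wright~\cite{Wright} is designed for degenerate problems. It adds a proximal
term for the multiplier, with weight $\rho_k$, to the SQP subproblem. In finite
dimensions, Hager~\cite{Hager} proved quadratic convergence without a constraint
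qualification. His second-order condition was weakened by Fern\'andez and
Solodov~\cite{FS} and, for equality constraints, by Izmailov and
Solodov~\cite{IS}. More recent finite-dimensional results treat piecewise
linear-quadratic composite problems~\cite{HS} and the rate of the primal
iterates~\cite{WWH}. Yamakawa~\cite{Yamakawa} obtained quadratic convergence for
a Banach space $X$ and a closed convex set $K$ under the strict Robinson
condition, which for $K=\{0\}$ means that $G'(x_*)$ is surjective.

The closest earlier work is that of Uihlein and Wollner~\cite[Theorem~4.1]{UW}.
They assume that $G'(x_*)$ is Fredholm, that $G(x_*)=0$, and that a strong
second-order condition holds. For
$\sigma_0\|x_k-x_*\|\le\rho_k\le\sigma_1$ they obtain
\begin{equation}\label{eq:UW}
  \cE_{k+1}\le\overline\beta\big(\cE_k^2+\rho_k\dist(\lambda_k,\Lambda)\big),
  \qquad \cE_k:=\|x_k-x_*\|+\dist(\lambda_k,\Lambda),
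\end{equation}
where $\Lambda$ is the set of multipliers at the solution $x_*$. These quadratic
convergence theorems rest on a Lipschitzian error bound for the multipliers. For
$K=\{0\}$, such a bound fails if the range of $G'(x_*)$ is not closed, and its
constant blows up as the smallest nonzero singular value tends to zero.

We show that the speed of the method is governed by the gaps in the spectrum.
To state the result for $K=\{0\}$, let $\Sigma$ consist of the point $1$ and the
spectrum of $G'(x_*)G'(x_*)^*$ in $(0,1]$, and put
\begin{equation}\label{eq:H}
  \cH(\tau):=\int_\tau^1\frac{1}{1+\dist(\log\rho,\log\Sigma)}\,\frac{d\rho}{\rho}.
\end{equation}
We keep the subproblem of~\cite{UW} and choose $\rho_k$ by a rule that uses only
step lengths. Then
\[
  \|x_k-x_*\|\le\eps\qquad\text{for all }k\ge C\,\cH(\eps^2)
\]
(Theorem~\ref{thm:main}). Nothing is assumed about the kernel or the range of
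$G'(x_*)$, and neither $C$ nor the radius of convergence depends on $\Sigma$.
The same holds for all finitely generated cones and all $G(x_*)\in K$, with a
suitably extended $\Sigma$. Conversely, for \emph{every} $\Sigma$ and every
parameter choice that keeps the multipliers bounded, a constant multiple of
$\cH(\eps^2)$ steps is necessary in the worst case (Theorem~\ref{thm:lower}).

The theorem of~\cite{UW} is recovered when $\Sigma$ stays away from zero
(Proposition~\ref{prop:closed}). Its conclusion is also strengthened under its
own hypotheses: one radius and one bound of order $\log\log(1/\eps)$ serve all
nearby problems, however close they are to a change of rank or of the active set
(Corollary~\ref{cor:uniform}). To our knowledge, this is new even in finite
dimensions. For non-closed ranges, a scale of intermediate rates appears. The
singular values $\exp(-j^2)$ of the one-dimensional heat semigroup, for example,
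lead to about $\sqrt{\log(1/\eps)}\,\log\log(1/\eps)$ steps. Our second-order
condition is of the strong type used in~\cite{Hager,UW}. We do not treat the
weaker conditions of~\cite{FS,IS,HS}.

Several ideas are borrowed. Lemma~\ref{lem:step}(i) is a perturbed form of the
Fej\'er inequality for the method of multipliers~\cite{Rockafellar}.
Lemma~\ref{lem:lip} uses the piecewise affine structure of parametric quadratic
programs, cf.~\cite{Robinson}. Bounds obtained by counting scales are known for
interior point methods~\cite{VY,ADLNV}, and bounds by the length of a path are
known for homotopy methods~\cite{BeltranShub}. The integral~\eqref{eq:H} is a
regularized quasihyperbolic length in the sense of~\cite{GP}.

\subsection*{Structure of the paper}
Section~\ref{sec:assum} contains the assumptions and the general definition of
$\Sigma$. In Section~\ref{sec:sub} we state the algorithm and analyze a single
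subproblem. The main theorem is proved in Section~\ref{sec:conv} and turned into
explicit estimates in Section~\ref{sec:err}. The matching lower bound follows in
Section~\ref{sec:lower}, and an example in Section~\ref{sec:ex}.

\section{Assumptions and notation}\label{sec:assum}

Hilbert spaces are identified with their duals. We write $\cR(A)$ and $\spec A$
for the range and the spectrum of an operator, and $K^\circ$ for the polar cone
of $K$. The Lagrangian is $\cL(x,\lambda):=f(x)+\ip{\lambda}{G(x)}$, and
\[
  \cC:=\{(\lambda,v)\in K^\circ\times K:\ \ip{\lambda}{v}=0\}
\]
is the set of complementary pairs. Note that
\begin{equation}\label{eq:mono}
  \ip{\lambda-\mu}{v}\ge0\qquad\text{for all }(\lambda,v)\in\cC,\ \mu\in K^\circ .
\end{equation}
We fix a Karush--Kuhn--Tucker (KKT) point $(x_*,\lambda_*)$, that is,
$\cL'_x(x_*,\lambda_*)=0$ and $(\lambda_*,G(x_*))\in\cC$. We abbreviate
\[
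  g:=G(x_*),\qquad B:=G'(x_*),\qquad Q:=\cL''_{xx}(x_*,\lambda_*),\qquad
  S:=\operatorname{span}K,
\]
and $\cB_r:=\{(x,\lambda):\|x-x_*\|\le r,\ \|\lambda-\lambda_*\|\le r\}$.

\begin{assumption} The following hold with a constant $M\ge1$.
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{A1} $X$ and $Y$ are real Hilbert spaces.
\item\label{A2} $K$ is the convex cone generated by $y_1,\dots,y_m\in Y$, where
  $m=0$ means $K=\{0\}$.
\item\label{A3} $\|\lambda_*\|\le M$. On the ball $\|x-x_*\|\le1/M$, the maps
  $f$ and $G$ are twice Fr\'echet differentiable, $G',f'',G''$ are bounded by
  $M$, and $f'',G''$ are Lipschitz continuous with constant $M$.
\item\label{A4} $\ip{Qu}{u}+M\dist(Bu,S)^2\ge M^{-1}\|u\|^2$ for all $u\in X$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:assum}
In~\cite{UW}, $B$ is Fredholm and $Q$ is coercive on $\{u:Bu\in S\}$. The
composition of $B$ with the orthogonal projection onto $S^\perp$ is then bounded
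below on the complement of its kernel, and Young's inequality gives~\ref{A4},
see~\cite[Lemma~3.3]{UW}. So every problem covered by~\cite[Theorem~4.1]{UW}
satisfies \ref{A1}--\ref{A4} for some $M$. For non-closed ranges, coercivity on
$\{u:Bu\in S\}$ is not a usable assumption, since it is void if $K=\{0\}$ and
$B$ is injective.
\end{remark}

Throughout, $c$ is a positive constant that may change from line to line and
\emph{depends only on $M$}. For $\lambda\in K^\circ$ we set
\[
  \chi(\lambda):=-\ip{\lambda}{g}\ge0,\qquad
  \psi(\lambda):=\|B^*(\lambda-\lambda_*)\|^2+\chi(\lambda).
\]
Since $B^*(\lambda-\lambda_*)=\cL'_x(x_*,\lambda)$, the set of multipliers is
$\Lambda=\{\lambda\in K^\circ:\psi(\lambda)=0\}$.

\begin{definition}
For $I\subseteq\{1,\dots,m\}$, let $P_I$ be the orthogonal projection onto
$V_I:=\{y_i:i\in I\}^\perp$, and let
\[
  T_I:=P_IBB^*P_I,\qquad
  \phi_I(\tau):=\ip{(\tau-T_I)^{-1}P_Ig}{P_Ig}\quad\text{for }\tau\notin\spec T_I .
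\]
The \emph{constraint spectrum} $\Sigma$ consists of $1$ and all $\tau\in(0,1]$
such that, for some $I$, either $\tau\in\spec T_I$ or $\phi_I(\tau)=\tau$. The
function $\cH$ is given by~\eqref{eq:H}, and for $\rho\in(0,1]$ we put
\[
  \omega(\rho):=\inf_{\tau\in\Sigma}|\log(\rho/\tau)|,\qquad
  \gamma(\rho):=\sup_{\tau\in\Sigma}\min\big\{\rho/\tau,\ (\tau/\rho)^{1/3}\big\}.
\]
\end{definition}

The equations $\phi_I(\tau)=\tau$ account for inactive constraints and have no
solution in $(0,1]$ if $g=0$. By the spectral theorem, $\phi_I$ is continuous
and nonincreasing on each interval disjoint from $\spec T_I$. For
$\rho,\theta\in(0,1]$, the definitions give
\begin{gather}
  \rho\le\gamma(\rho)\le\exp(-\omega(\rho)/3),\qquad
  \gamma(\theta\rho)\ge\theta\gamma(\rho),\qquad
  |\omega(\theta\rho)-\omega(\rho)|\le\log(1/\theta),\label{eq:gamma}\\
  J(\rho):=\big(\gamma(\rho)^3\rho,\ \rho/\gamma(\rho)\big)
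  \subseteq(0,1)\setminus\Sigma .\label{eq:gap}
\end{gather}
Moreover, for $0<\tau<\tau'\le1$ and $L=\log(\tau'/\tau)$, integration yields
\begin{equation}\label{eq:Hprop}
\begin{aligned}
  \cH(\tau)-\cH(\tau')&\le L,\\
  \cH(\tau)-\cH(\tau')&\ge\log(1+L)&&\text{if }\tau'\in\Sigma,\\
  \cH(\tau)-\cH(\tau')&\le2\log(1+L/2)&&\text{if }(\tau,\tau')\cap\Sigma=\emptyset,
\end{aligned}
\end{equation}
with equality in the last line if also $\tau,\tau'\in\Sigma$.

\section{The stabilized SQP subproblem}\label{sec:sub}

Given $(x,\lambda)\in X\times Y$ and $\rho>0$, let $H:=\cL''_{xx}(x,\lambda)$.
The subproblem of~\cite{Wright,Hager,UW} is
\begin{equation}\label{eq:sub}
  \min_{d\in X}\ \max_{\lambda_+\in K^\circ}\
  \ip{f'(x)}{d}+\tfrac12\ip{Hd}{d}+\ip{\lambda_+}{G(x)+G'(x)d}
  -\tfrac\rho2\|\lambda_+-\lambda\|^2 .
\end{equation}
With $x_+:=x+d$ and $\eta:=\lambda_+-\lambda$, its optimality conditions are
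\begin{gather}
  \cL'_x(x,\lambda)+Hd+G'(x)^*\eta=0,\label{eq:kkt1}\\
  (\lambda_+,v_+)\in\cC,\qquad v_+:=G(x)+G'(x)d-\rho\eta.\label{eq:kkt2}
\end{gather}
We measure steps and errors by
\[
  s:=\frac{\|d\|}{\sqrt\rho},\quad t:=\|\eta\|,\quad \pi:=s^2+t,\quad
  e:=\|x-x_*\|,\quad e_+:=\|x_+-x_*\|,\quad \xi:=\frac{e}{\sqrt\rho}.
\]
For the step from $(x_k,\lambda_k)$ to $(x_{k+1},\lambda_{k+1})$ with parameter
$\rho_k$, we write $d_k$, $s_k$, $t_k$, $\pi_k$, $e_k$, $\xi_k$ and $v_{k+1}$.

\begin{algo}[Stabilized SQP with adaptive parameter]\label{alg}
Choose $(x_0,\lambda_0)$, $\rho_0>0$ and $\sigma\ge1$. Compute $(x_1,\lambda_1)$
from~\eqref{eq:sub} with $\rho=\rho_0$, and set $a_0:=1$. For $k=1,2,\dots$:
\begin{enumerate}
\item If $\pi_{k-1}=0$, stop. Otherwise set $a:=4a_{k-1}$.
\item Solve~\eqref{eq:sub} at $(x_k,\lambda_k)$ with
  $\rho:=\max\{\sigma\pi_{k-1},2^{-a}\}\,\rho_{k-1}$.
\item If $a>1$ and $s>t+\frac12(s_{k-1}+t_{k-1})+\rho^{1/4}$, reject the trial
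  step, replace $a$ by $a/4$ and return to step 2.
\item Set $(x_{k+1},\lambda_{k+1}):=(x_+,\lambda_+)$, $\rho_k:=\rho$ and $a_k:=a$.
\end{enumerate}
\end{algo}

The algorithm does not use $\Sigma$. The first two lemmas show how a gap in
$\Sigma$ enters its analysis.

\begin{lemma}\label{lem:lip}
Assume \ref{A1} and \ref{A2}. Let $A$ be a bounded linear operator from $Y$ to a
Hilbert space $Z$, let $\kappa\in(0,1]$, and suppose that
$\spec(P_IA^*AP_I)\cap(\kappa^2,\kappa^{-2})=\emptyset$ for all $I$. For $z\in Y$
let $\cP(z)$ be the minimizer of
$\frac12\|A\lambda\|^2+\frac12\|\lambda\|^2-\ip{z}{\lambda}$ over $K^\circ$, that
is, the unique $\lambda$ with $(\lambda,z-\lambda-A^*A\lambda)\in\cC$. Then, for
all $z,h\in Y$ and $w\in Z$,
\[
  \|A(\cP(z+h)-\cP(z))\|\le\kappa\|h\|,\qquad
  \|\cP(z+A^*w)-\cP(z)\|\le\kappa\|w\|.
\]
\end{lemma}

\begin{proof}
The map $\cP$ is nonexpansive by~\eqref{eq:mono}. If
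$I=\{i:\ip{\cP(z)}{y_i}=0\}$, then $\cP(z)$ is a local, hence global, minimizer
over $V_I$. Thus $\cP(z)=L_Iz$ with the self-adjoint operator
$L_I:=(1+P_IA^*AP_I)^{-1}P_I$. The spectral theorem gives
\[
  \|L_IA^*\|^2=\|AL_I\|^2
  =\sup\Big\{\frac{\tau}{(1+\tau)^2}:\tau\in\spec(P_IA^*AP_I)\Big\}\le\kappa^2 .
\]
On the segment from $z$ to $z+h$, any two of the finitely many maps $L_I$ either
coincide or agree in at most one point. By continuity, the segment splits into
finitely many pieces, on each of which $\cP$ equals a single $L_I$. Hence
$\cP(z+h)-\cP(z)=Lh$ for a convex combination $L$ of the $L_I$. This gives the
first estimate, and $h=A^*w$ gives the second.
\end{proof}

The next lemma replaces Hoffman's error bound. It provides an approximate
multiplier near $\lambda$, with absolute constants.

\begin{lemma}\label{lem:hoff}
Assume \ref{A1}--\ref{A3}. Let $\rho\in(0,1]$, $\gamma:=\gamma(\rho)$, and let
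$\lambda\in K^\circ$ satisfy $\|\lambda-\lambda_*\|\le1$. Then there is
$\mu\in K^\circ$ with
\[
  \|\lambda-\mu\|\le\|\lambda-\lambda_*\|,\qquad
  \|\lambda-\mu\|\le\gamma+2\psi(\lambda)/\rho,\qquad
  \psi(\mu)\le2\gamma^2\rho .
\]
\end{lemma}

\begin{proof}
Put $\rho':=\gamma\rho$ and
$Ah:=\big(B^*h/\sqrt{\rho'},\ \ip{h}{g}/\rho'\big)\in X\times\mathbb R$. We claim
that Lemma~\ref{lem:lip} applies with $\kappa=\gamma$. This is trivial if
$\gamma=1$, so let $\gamma<1$. Then $\rho'$ lies in
$J:=J(\rho)=(\gamma^2\rho',\gamma^{-2}\rho')$, and we must show that
\[
  \rho'P_IA^*AP_I=T_I+\ip{\cdot}{P_Ig}P_Ig/\rho'
\]
has no spectrum in $J$. By~\eqref{eq:gap}, $T_I$ has none. By the
Sherman--Morrison formula, a spectral point $\tau\in J$ would therefore satisfy
$\phi_I(\tau)=\rho'$. Since $\phi_I$ is nonincreasing on $J$,
\[
  \big(\phi_I(\tau)-\tau\big)\big(\phi_I(\rho')-\rho'\big)
  =(\rho'-\tau)\big(\phi_I(\rho')-\phi_I(\tau)\big)\le0 .
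\]
So $\phi_I$ would have a fixed point in $J$, which contradicts~\eqref{eq:gap}.
This proves the claim.

Let $\mu:=\cP(\lambda+A^*A\lambda_*)$. This point minimizes
$\|A(\mu-\lambda_*)\|^2+\|\mu-\lambda\|^2$ over $K^\circ$, and comparison with
$\lambda_*$ gives the first estimate. We have $\lambda=\cP(\lambda+A^*A\lambda)$
and $\lambda_*=\cP(\lambda_*+A^*A\lambda_*)$. Lemma~\ref{lem:lip} thus yields
\[
  \|\mu-\lambda\|\le\gamma\|A(\lambda-\lambda_*)\|
  \le\sqrt{\gamma\psi(\lambda)/\rho}+\psi(\lambda)/\rho,\qquad
  \|A(\mu-\lambda_*)\|\le\gamma\|\lambda-\lambda_*\|\le\gamma .
\]
The former implies the second estimate. The latter implies
$\psi(\mu)\le\rho'\gamma^2+\rho'\gamma\le2\gamma^2\rho$.
\end{proof}

For the rest of this section we assume \ref{A1}--\ref{A4}. We fix a radius
$\delta\in(0,1/M]$, depending only on $M$, that is small enough for the
absorption arguments below and for
\begin{equation}\label{eq:coerc}
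  \ip{Hu}{u}+M\dist(\widetilde Bu,S)^2\ge\frac{\|u\|^2}{2M}
  \qquad\text{for }(x,\lambda)\in\cB_\delta,\
  \widetilde B\in\{B,G'(x)\},\ u\in X .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $(x,\lambda)\in\cB_\delta$, $u\in X$, $(\lambda',v')\in\cC$ and
$\mu\in K^\circ$. Put $p:=Hu+B^*(\lambda'-\lambda_*)$ and $q:=g+Bu-v'$. Then
\[
  c^{-1}\big(\|u\|^2+\psi(\lambda')\big)+\ip{\lambda'-\mu}{q}
  \le c\big(\|p\|^2+\|q\|^2+\psi(\mu)\big).
\]
\end{lemma}

\begin{proof}
Inserting $v'=g+Bu-q$ into~\eqref{eq:mono} gives
\[
  \ip{Hu}{u}+\chi(\lambda')+\ip{\lambda'-\mu}{q}
  \le\chi(\mu)+\ip{p-B^*(\mu-\lambda_*)}{u}.
\]
Since $Bu-q\in S$, \eqref{eq:coerc} gives $\ip{Hu}{u}\ge\|u\|^2/(2M)-M\|q\|^2$.
The claim follows from Young's inequality and
$\|B^*(\lambda'-\lambda_*)\|\le\|p\|+c\|u\|$.
\end{proof}

For $x\in X$ and $(\lambda,v)\in\cC$, we denote the KKT residuals by
\[
  R_1:=\|\cL'_x(x,\lambda)\|,\qquad R_2:=\|G(x)-v\|.
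\]

\begin{lemma}\label{lem:eb}
Let $(x,\lambda)\in\cB_\delta$ and $(\lambda,v)\in\cC$. For all $\mu\in K^\circ$
with $\|\lambda-\mu\|\le\delta$,
\[
  e^2+\psi(\lambda)\le c\big(R_1^2+R_2^2+\|\lambda-\mu\|R_2+\psi(\mu)\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:basic} with $u=x-x_*$ and $(\lambda',v')=(\lambda,v)$.
Taylor's formula gives $\|p\|\le R_1+ce^2$ and $\|q\|\le R_2+ce^2$. We obtain the
claim with the extra term $c(e^4+\delta e^2)$ on the right, and this term is
absorbed for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(x,\lambda)\in\cB_\delta$, $0<\rho\le\delta$ and $\xi^2\le\delta$.
Then~\eqref{eq:sub} has a unique solution, which is also the unique solution of
\eqref{eq:kkt1}--\eqref{eq:kkt2}. It has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For all $\mu\in K^\circ$ with $D:=\|\lambda-\mu\|\le1$,
\[
  \|\lambda_+-\mu\|^2+c^{-1}\big(t^2+e_+^2/\rho\big)
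  \le D^2+c\big(D\xi^2+\xi^4+\psi(\mu)/\rho\big).
\]
\item If $(\lambda,v)\in\cC$, then
  $s\le c\big(R_1/\sqrt\rho+\xi t+\sqrt{\gamma(\rho)}\,R_2/\rho\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1: Solvability.}
Let $z:=G(x)+G'(x)d+\rho\lambda$. The inner maximum in~\eqref{eq:sub} is attained
only at the projection of $z/\rho$ onto $K^\circ$. Up to a constant, its value is
\[
  \ip{f'(x)}{d}+\tfrac12\ip{Hd}{d}
  +\tfrac1{2\rho}\dist(z,S)^2+\tfrac1{2\rho}\dist(z_S,K)^2,
\]
where $z_S$ is the projection of $z$ onto $S$. By~\eqref{eq:coerc} and
$\rho\le1/M$, this differentiable function of $d$ is strongly convex. Its
stationarity condition is \eqref{eq:kkt1}--\eqref{eq:kkt2}.

\smallskip\noindent\emph{Part 2: Proof of (i).}
Apply Lemma~\ref{lem:basic} with $u=x_+-x_*$ and
$(\lambda',v')=(\lambda_+,v_+)$. By \eqref{eq:kkt1}--\eqref{eq:kkt2},
\begin{align*}
  p&=\big[\cL'_x(x_*,\lambda)-\cL'_x(x,\lambda)+H(x-x_*)\big]+(B-G'(x))^*\eta,\\
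  q-\rho\eta&=\big[g-G(x)+G'(x)(x-x_*)\big]+(B-G'(x))(x_+-x_*),
\end{align*}
so that
\begin{equation}\label{eq:pq}
  \|p\|\le c(e^2+et),\qquad \|q-\rho\eta\|\le c(e^2+ee_+).
\end{equation}
Since $\|\lambda_+-\mu\|\le D+t$, we get
\[
  c^{-1}e_+^2+\rho\ip{\lambda_+-\mu}{\eta}
  \le c\big(e^4+(e^2+\rho^2)t^2+e^2e_+^2+\psi(\mu)+(D+t)(e^2+ee_+)\big).
\]
By Young's inequality, $c(D+t)ee_+$ is at most a small multiple of $e_+^2$ plus
$ce^2(D+t^2)$, and $cte^2\le\rho t^2/8+ce^4/\rho$. After absorbing the terms
with $e_+^2$ and multiplying by $2/\rho$, we obtain
\[
  c^{-1}e_+^2/\rho+2\ip{\lambda_+-\mu}{\eta}
  \le\big(\tfrac14+c\xi^2+c\rho\big)t^2+c\big(D\xi^2+\xi^4+\psi(\mu)/\rho\big).
\]
Now use $2\ip{\lambda_+-\mu}{\eta}=\|\lambda_+-\mu\|^2-D^2+t^2$ and
$\xi^2,\rho\le\delta$.

\smallskip\noindent\emph{Part 3: Proof of (ii).}
Write \eqref{eq:kkt1}--\eqref{eq:kkt2} as
\[
  Hd+B^*\eta=p',\qquad v_+-v=Bd-\rho\eta+q',
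\]
where $\|p'\|\le R_1+Met$ and $\|q'\|\le R_2+Me\|d\|$. We compare this with a
system in which $H$ is the identity. By~\eqref{eq:gap}, Lemma~\ref{lem:lip}
applies to $A=B^*/\sqrt\rho$ with $\kappa=\sqrt{\gamma(\rho)}$. We have
$\lambda=\cP(z)$ for $z:=\lambda+A^*A\lambda+v/\rho$. Put
\[
  \tilde\eta:=\cP(z+q'/\rho)-\lambda,\qquad \tilde d:=-B^*\tilde\eta,\qquad
  \tilde v:=v+B\tilde d-\rho\tilde\eta+q' .
\]
Then $(\lambda+\tilde\eta,\tilde v)\in\cC$ and
$\|\tilde d\|\le\sqrt{\gamma(\rho)/\rho}\,\|q'\|$. The differences
$\bar d:=d-\tilde d$ and $\bar\eta:=\eta-\tilde\eta$ satisfy
\[
  H\bar d+B^*\bar\eta=\bar p:=p'+\tilde d-H\tilde d,\qquad
  B\bar d-\rho\bar\eta=v_+-\tilde v\in S .
\]
By~\eqref{eq:mono}, $\ip{\bar\eta}{v_+-\tilde v}\ge0$. Together
with~\eqref{eq:coerc} and $M\rho\le1$, this gives
\[
  \|\bar d\|^2/(2M)\le\ip{H\bar d}{\bar d}+\rho\|\bar\eta\|^2\le\ip{\bar p}{\bar d}.
\]
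Hence $\|d\|\le c(\|p'\|+\|\tilde d\|)$. Division by $\sqrt\rho$ gives (ii) with
the extra term $c\xi s$ on the right, which is absorbed for small $\delta$.
\end{proof}

\section{Local convergence}\label{sec:conv}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $M\ge1$, and let $\sigma$ be sufficiently large, depending only on $M$. Then
there is $\bar\rho=\bar\rho(M,\sigma)>0$, and for each $\rho_0\in(0,\bar\rho]$
there is $C=C(M,\sigma,\rho_0)$, such that the following holds for every problem
satisfying \ref{A1}--\ref{A4} and every $(x_0,\lambda_0)\in\cB_{\rho_0}$.
\begin{enumerate}[label=\textnormal{(T\arabic*)}]
\item\label{T1} All subproblems in Algorithm~\ref{alg} are uniquely solvable,
  and the iterates stay in $\cB_\delta$. At most $2k$ subproblems, including
  rejected ones, are solved to reach $(x_k,\lambda_k)$. If the algorithm stops,
  then $x_k=x_*$ and $\lambda_k\in\Lambda$.
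\item\label{T2} For $k\ge1$, as long as the algorithm does not stop,
\[
  \|x_k-x_*\|^2+\psi(\lambda_k)\le\min\{1,c\gamma(\rho_k)\}\,\rho_k,\qquad
  \|\lambda_{k+1}-\lambda_k\|\le c\gamma(\rho_k).
\]
\item\label{T3} For the same $k$, we have $k\le C\,\cH(\rho_k)$. In particular,
  for every $\eps\in(0,1)$,
\[
  \|x_k-x_*\|^2+\psi(\lambda_k)\le\eps^2\qquad\text{whenever }k\ge C\,\cH(\eps^2).
\]
\item\label{T4} If $\cR(B)$ is closed and the algorithm does not stop, then
  there are $\lambda_\infty\in\Lambda$ and $\beta>0$ such that, for all $k$,
\[
  \|x_k-x_*\|+\|\lambda_k-\lambda_\infty\|\le\beta\rho_k,\qquad
  \rho_{k+1}\le\min\{\rho_k/2,\ \beta\rho_k^2\}.
\]
\end{enumerate}
\end{theorem}

The constants in \ref{T1}--\ref{T3} do not depend on $\Sigma$, on $K$, or on the
size of the slacks and multipliers of individual inequalities.

\begin{proof}
We first choose $\sigma$ large, then $r\in(0,\delta]$ small, depending on $M$ and
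$\sigma$, and set $\bar\rho:=r^4$. The constants $c$ do not depend on $\sigma$,
$r$ or $\rho_0$. Parts 1 and 2 prove by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
  (x_l,\lambda_l)\in\cB_r\ \ (l\le k),\qquad
  \rho_{k-1}\le2^{1-k}\rho_0,\qquad
  \pi_{k-1}\le\min\{\sqrt r,\ \sigma\gamma(\rho_{k-1})\}.
\end{equation}

\subsection*{Part 1: Estimates for a trial step}
Assume~\eqref{eq:ind}. By \eqref{eq:kkt1}--\eqref{eq:kkt2} for step $k-1$ and
Taylor's formula, the residuals of $(x_k,\lambda_k,v_k)$ satisfy
\[
  R_1\le c\|d_{k-1}\|\big(\|d_{k-1}\|+t_{k-1}\big),\qquad
  R_2\le c\|d_{k-1}\|^2+\rho_{k-1}t_{k-1}\le c\rho_{k-1}\pi_{k-1}.
\]
If $\pi_{k-1}=0$, both vanish, and Lemma~\ref{lem:eb} with $\mu=\lambda_*$ gives
$x_k=x_*$ and $\lambda_k\in\Lambda$.

Otherwise, consider any trial value $\rho=\theta\rho_{k-1}$, where
$\theta=\max\{\sigma\pi_{k-1},2^{-a}\}$, and write $\gamma:=\gamma(\rho)$. For
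small $r$ we have $\theta\le\frac12$. Since
$\|d_{k-1}\|^2\le\rho_{k-1}\pi_{k-1}\le\rho/\sigma$,
\begin{equation}\label{eq:res}
  \frac{R_1}{\sqrt\rho}\le\frac{c}{\sqrt\sigma}\big(\|d_{k-1}\|+t_{k-1}\big),\qquad
  \frac{R_2}{\rho}\le\frac{c\,\pi_{k-1}}{\theta}\le\frac c\sigma .
\end{equation}
Let $\zeta:=(e_k^2+\psi(\lambda_k))/\rho$. For $\mu\in K^\circ$ with
$\|\lambda_k-\mu\|\le r$, Lemma~\ref{lem:eb} gives
\begin{equation}\label{eq:zeta}
  \xi^2\le\zeta\le\frac c\sigma\big(\rho+t_{k-1}^2+\|\lambda_k-\mu\|\big)
  +c\,\frac{\psi(\mu)}{\rho}.
\end{equation}
We will also use the triangle inequality in the forms
\begin{equation}\label{eq:tri}
  s^2\le2\xi^2+2e_+^2/\rho,\qquad \xi^2\le2s^2+2e_+^2/\rho .
\end{equation}

First take $\mu=\lambda_*$. Then~\eqref{eq:zeta} gives $\zeta\le cr\le\delta$, so
Lemma~\ref{lem:step} applies. Its part (i) and~\eqref{eq:tri} yield
\begin{equation}\label{eq:small}
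  \zeta\le cr,\qquad t^2+e_+^2/\rho\le cr^2,\qquad \pi\le cr\le\sqrt r .
\end{equation}

Next take $\mu$ from Lemma~\ref{lem:hoff}, so that
$\|\lambda_k-\mu\|\le\min\{r,\gamma+2\zeta\}$ and $\psi(\mu)\le2\gamma^2\rho$.
By~\eqref{eq:gamma} and~\eqref{eq:ind}, we have $\rho\le\gamma$ and
\[
  t_{k-1}^2\le\pi_{k-1}^2\le\frac\theta\sigma\cdot\sigma\gamma(\rho_{k-1})\le\gamma .
\]
Thus~\eqref{eq:zeta} gives $\zeta\le c\gamma+c\zeta/\sigma$. For large $\sigma$,
it follows that $\zeta\le c\gamma$ and $\|\lambda_k-\mu\|\le c\gamma$.
Lemma~\ref{lem:step}(i) now gives $t^2+e_+^2/\rho\le c\gamma^2$.
With~\eqref{eq:tri} we conclude, again for large $\sigma$, that
\begin{equation}\label{eq:fast}
  \zeta\le c\gamma(\rho),\qquad \pi\le c\gamma(\rho)\le\sigma\gamma(\rho).
\end{equation}

Finally, insert~\eqref{eq:res}, $\xi^2\le cr$, $\|d_{k-1}\|\le s_{k-1}$ and
$\theta\ge2^{-a}$ into Lemma~\ref{lem:step}(ii). For large $\sigma$ and small
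$r$, we get
\begin{equation}\label{eq:test}
  s\le t+\tfrac14(s_{k-1}+t_{k-1})
  +c_1\,2^{a}\sqrt{\gamma(\rho)}\,\big(s_{k-1}^2+t_{k-1}\big)
\end{equation}
with $c_1=c_1(M)$. The exponent $a$ is a power of $4$, so some trial step is
accepted. Either it passes the test in step 3, or $a=1$. In the latter case we
use~\eqref{eq:test} and $2c_1s_{k-1}\le2c_1r^{1/4}\le\frac14$. In both cases,
\begin{equation}\label{eq:acc}
  s_k\le\tfrac12s_{k-1}+t_k+ct_{k-1}+\rho_k^{1/4}.
\end{equation}

\subsection*{Part 2: Containment of the sequence}
Let $D_l:=\|\lambda_l-\lambda_*\|$. Initially, $\xi_0^2\le\rho_0$ and
$D_0\le\rho_0$. Lemma~\ref{lem:step}(i) with $\mu=\lambda_*$ and~\eqref{eq:tri}
give $D_1+e_1+\pi_0\le c\rho_0$. Since $\rho_0\le\min\{r^4,\gamma(\rho_0)\}$,
\eqref{eq:ind} holds for $k=1$.

Suppose that~\eqref{eq:ind} holds up to $k$ and that the algorithm does not stop.
By Part 1, only $(x_{k+1},\lambda_{k+1})\in\cB_r$ remains to be shown.
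From~\eqref{eq:small} we get $e_{k+1}^2\le cr^2\rho_k\le r^2$. For $l\le k$ we
have $D_l+\xi_l^2\le cr$, so Lemma~\ref{lem:step}(i) and~\eqref{eq:tri} give
\[
  D_{l+1}^2+c^{-1}\big(t_l^2+e_{l+1}^2/\rho_l\big)
  \le D_l^2+cr\big(s_l^2+e_{l+1}^2/\rho_l\big).
\]
By~\eqref{eq:acc}, the triangle inequality in $\ell^2$, $s_0^2\le c\rho_0$ and
$\rho_l\le2^{-l}\rho_0$,
\[
  \sum_{l=0}^ks_l^2\le c\Big(\sqrt{\rho_0}+\sum_{l=0}^kt_l^2\Big).
\]
We sum the previous estimate over $l$. For small $r$, the terms $t_l^2$ and
$e_{l+1}^2/\rho_l$ on the right are absorbed, and we are left with
\[
  D_{k+1}^2\le\rho_0^2+cr\sqrt{\rho_0}\le r^8+cr^3\le r^2 .
\]
This completes the induction.

Each iteration multiplies $a$ by $4$ once, each rejection divides it by $4$, and
$a\ge1$. Hence there are at most as many rejections as iterations, which
proves~\ref{T1}. Statement~\ref{T2} is contained in~\eqref{eq:small}
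and~\eqref{eq:fast}.

\subsection*{Part 3: Proof of \ref{T3}}
Write $\omega_k:=\omega(\rho_k)$. Suppose that the exponent $a$ is rejected in
iteration $k$. As $s_{k-1}\le1$, \eqref{eq:test} forces
$c_12^a\sqrt{\gamma(\rho)}>\frac14$. By~\eqref{eq:gamma}, this implies
$\omega(\rho)\le6a+c$, and hence $\omega_{k-1}\le7a+c$. We claim that
\begin{equation}\label{eq:a}
  1+\omega_{k-1}\le C_1a_k\qquad\text{for all }k\ge1,
\end{equation}
with $C_1=C_1(M,\rho_0)\ge1$. For $k=1$, this follows from
$\omega_0\le\log(1/\rho_0)$. If iteration $k\ge2$ contains a rejection, then
$4a_k$ was rejected, so $\omega_{k-1}\le28a_k+c$. If it contains none, then
$a_k=4a_{k-1}$, and by~\eqref{eq:gamma} and induction
\[
  1+\omega_{k-1}\le1+\omega_{k-2}+a_{k-1}\le(C_1+1)a_{k-1}\le C_1a_k .
\]
This proves~\eqref{eq:a}. Now
\[
  \log(\rho_{k-1}/\rho_k)=\min\{a_k\log2,\ -\log(\sigma\pi_{k-1})\}.
\]
By~\eqref{eq:ind} and~\eqref{eq:gamma}, the second entry is at least
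$\max\{\log2,\ \omega_{k-1}/3-2\log\sigma\}$. Consequently,
$\log(\rho_{k-1}/\rho_k)\ge\kappa(1+\omega_{k-1})$ for some
$\kappa=\kappa(M,\sigma,\rho_0)>0$. Using the last estimate
in~\eqref{eq:gamma} once more, we find
\[
  \cH(\rho_k)-\cH(\rho_{k-1})
  \ge\int_0^{\kappa(1+\omega_{k-1})}\frac{du}{1+\omega_{k-1}+u}=\log(1+\kappa).
\]
Thus $k\le C\cH(\rho_k)$ with $C:=1/\log(1+\kappa)$. If $k\ge C\cH(\eps^2)$, then
$\rho_k\le\eps^2$, because $\cH$ is strictly decreasing. The second claim
in~\ref{T3} now follows from~\ref{T2}.

\subsection*{Part 4: Proof of \ref{T4}}
If $\cR(B)$ is closed, then so is
$\cR(P_IB)=(\cR(B)+V_I^\perp)\cap V_I$, because $V_I^\perp$ is
finite-dimensional. Hence $T_I$ has no spectrum in some interval $(0,b_I)$. In
this interval, the nonincreasing function $\phi_I$ has at most one fixed point.
Therefore $\tau_*:=\inf\Sigma>0$ and $\gamma(\rho)\le\rho/\tau_*$.

By~\ref{T2}, $e_k$ and $t_k$ are $O(\rho_k)$, and $\psi(\lambda_k)\to0$. Since
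$\rho_{k+1}\le\rho_k/2$, the multipliers converge to some
$\lambda_\infty\in\Lambda$, with $\|\lambda_k-\lambda_\infty\|=O(\rho_k)$.

For large $k$, \eqref{eq:fast} gives $s^2\le c\rho/\tau_*\le\sqrt\rho$ for every
trial step. So no step is rejected, and $a_k=4a_{k-1}$. It follows that
$a_1+\dots+a_{k-1}\le a_k/3+O(1)$, and hence
$\rho_{k-1}\ge\rho_02^{-(a_1+\dots+a_{k-1})}\ge2^{-a_k}$ for large $k$. For these
$k$,
\[
  \rho_k\le\max\{\sigma^2\gamma(\rho_{k-1}),\rho_{k-1}\}\,\rho_{k-1}
  \le\sigma^2\rho_{k-1}^2/\tau_* .
\]
The remaining finitely many $k$ are covered by enlarging $\beta$.
\end{proof}

\section{Error estimates}\label{sec:err}

We now evaluate $\cH$, beginning with a class of operators that includes the
Fredholm operators.

\begin{corollary}\label{cor:uniform}
In the situation of Theorem~\ref{thm:main}, let $b\in(0,1]$, and suppose that
$\|B^*h\|\ge b\|h\|$ for all $h$ in a closed subspace $Y_0\subseteq Y$ of
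codimension at most $\nu<\infty$. Put $n:=2^m(2\nu+1)+1$. Then, for
$\eps\in(0,1)$, we have $\|x_k-x_*\|\le\eps$ whenever
\[
  k\ge2C\Big(\log\frac1b+n\log\Big(1+2\log\frac1\eps\Big)\Big).
\]
\end{corollary}

\begin{proof}
The spectral subspace of $T_I$ for $(0,b^2)$ lies in $V_I$, and its nonzero
elements satisfy $\|B^*h\|<b\|h\|$. It therefore meets $Y_0$ only in $0$, and its
dimension is at most $\nu$. So $\spec T_I$ has at most $\nu$ points in $(0,b^2)$.
Each of the at most $\nu+1$ remaining subintervals contains at most one fixed
point of $\phi_I$. Hence $\Sigma':=(\Sigma\cap(0,b^2))\cup\{b^2\}$ has at most
$n$ elements. For $\rho<b^2$,
\[
  \frac1{1+\omega(\rho)}\le\sum_{\tau\in\Sigma'}\frac1{1+|\log(\rho/\tau)|}.
\]
Integration gives $\cH(\eps^2)\le2\log(1/b)+2n\log(1+2\log(1/\eps))$, and we
apply~\ref{T3}.
\end{proof}

\begin{remark}
If $B$ is Fredholm, we may take $Y_0=\cR(B)$. Under small perturbations of $B$
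and $Q$ in norm, the hypothesis persists with the same $\nu$ and with $b/2$, and
\ref{A4} persists with $2M$. So one radius and one bound of order
$\log\log(1/\eps)$ hold for all these perturbed problems, as long as they
satisfy~\ref{A3} with a common constant. If $\dim Y<\infty$, we may take
$Y_0=\{0\}$ and $b=1$. The bound then depends on the problem only through $M$,
$m$ and $\dim Y$.

The estimate~\eqref{eq:UW} cannot be made uniform in this way. For $f(x)=x^2/2$,
$G(x)=\sqrt\tau\,x$, $K=\{0\}$, $x_0=0$ and $\lambda_0=\rho_0=\tau$, one finds
$\lambda_1=\tau/2$. Thus~\eqref{eq:UW} can hold for this step only if
$\overline\beta\ge1/(4\tau)$.
\end{remark}

\begin{remark}
Let $K=\{0\}$, let $B$ be compact, and put $L:=\log(1/\eps)$.
By~\eqref{eq:Hprop}, a gap between consecutive points $\tau<\tau'$ of $\Sigma$
contributes $2\log(1+\frac12\log(\tau'/\tau))$ to $\cH$. Summing over the gaps
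gives the following orders as $\eps\to0$.
\begin{center}
\begin{tabular}{l|l}
singular values of $B$ & order of $\cH(\eps^2)$\\ \hline
$j^{-p}$ with $p>0$, or $\exp(-j)$ & $L$\\
$\exp(-j^p)$ with $p>1$ & $L^{1/p}\log L$\\
$\exp(-2^j)$ & $(\log L)^2$\\
$\exp(-\exp(2^j))$ & $\log L$
\end{tabular}
\end{center}
The last line shows that a closed range is not necessary for doubly exponential
convergence.
\end{remark}

Statement~\ref{T4} gives R-quadratic convergence for our parameter rule. For
completeness, we show that the lemmas of Section~\ref{sec:sub} also give the
one-step estimate of~\cite[Theorem~4.1]{UW}, for the whole range of parameters
admitted there. It yields Q-quadratic convergence if $\rho_k$ is proportional to
$\cE_k$.

\begin{proposition}\label{prop:closed}
Assume \ref{A1}--\ref{A4}, and let $\cR(B)$ be closed. Then there are
$r_0,\sigma_1,\overline\beta>0$ such that, for $(x_0,\lambda_0)\in\cB_{r_0}$ and
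any positive parameters with $\|x_k-x_*\|\le\rho_k\le\sigma_1$, the iterates
defined by~\eqref{eq:sub} stay in $\cB_\delta$ and satisfy~\eqref{eq:UW}.
\end{proposition}

\begin{proof}
In this proof, $C'$ denotes constants that depend on the problem. We use
Hoffman's lemma in the following form~\cite[Theorem~2.200]{BS}. For a consistent
system of finitely many linear inequalities and a linear equation whose operator
has closed range, the distance to the solution set is at most a constant times
the residual. Since $\cR(B^*)$ is closed, this gives
\begin{equation}\label{eq:hoffman}
  \dist(\lambda,\Lambda)\le C'\big(\|B^*(\lambda-\lambda_*)\|+\chi(\lambda)\big)
  \qquad\text{for }\lambda\in K^\circ .
\end{equation}
Consider a step from $(x,\lambda)\in\cB_\delta$ with $e\le\rho\le\sigma_1\le\delta$,
so that $\xi^2\le e$. Let $D:=\dist(\lambda,\Lambda)$ and $\cE:=e+D$.
Lemma~\ref{lem:step}(i), with $\mu$ the projection of $\lambda$ onto $\Lambda$,
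gives $t+e_+\le c(D+\xi^2)\le c\cE$. By~\eqref{eq:pq},
\[
  \varrho:=\|p\|+\|q\|\le c(\cE^2+\rho D).
\]
Lemma~\ref{lem:basic}, with $\mu$ the projection of $\lambda_+$ onto $\Lambda$,
and~\eqref{eq:hoffman} give
\[
  e_+^2+\psi(\lambda_+)
  \le C'\varrho\big(\varrho+\|B^*(\lambda_+-\lambda_*)\|+\chi(\lambda_+)\big).
\]
For small $\cE$, absorption yields $e_+^2+\psi(\lambda_+)\le C'\varrho^2$. With
\eqref{eq:hoffman}, this is~\eqref{eq:UW}. For small $r_0$ and $\sigma_1$,
induction now gives $\cE_{k+1}\le\cE_k/2$ and $\sum_kt_k\le c\cE_0$, so the
iterates stay in $\cB_\delta$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The next theorem shows that~\ref{T3} is sharp for every constraint spectrum. The
parameters $\rho_k$ need not be monotone, and they may be chosen with full
knowledge of the problem.

\begin{theorem}\label{thm:lower}
Let $r\in(0,1]$ and $R\ge1$. There are $C_2,\eps_0>0$, depending only on $r$ and
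$R$, with the following property. Let $\Sigma$ be a relatively closed subset of
$(0,1]$ that contains $1$, and let $0<\eps\le\eps_0$. Then there are a problem
with $K=\{0\}$, quadratic $f$ and $G$, and constraint spectrum $\Sigma$ that
satisfies \ref{A1}--\ref{A4} with $M=2$, and a point
$(x_0,\lambda_0)\in\cB_r$, such that
\[
  N\ge\cH(\eps^2)/C_2
\]
whenever $(x_k,\lambda_k)_{k\le N}$ satisfies \eqref{eq:kkt1}--\eqref{eq:kkt2}
with some parameters $\rho_0,\dots,\rho_{N-1}>0$ and
\[
  \|\lambda_k-\lambda_*\|\le R\quad(k\le N),\qquad \|x_N-x_*\|\le\eps .
\]
\end{theorem}

\begin{proof}
We spread the initial error over many points of $\Sigma$. We then add degenerate
constraints whose multipliers drift away if $\rho_k$ decreases too fast.

\subsection*{Part 1: Construction}
Put
\[
  C_0:=10^4R^2/r^2,\quad \Gamma:=\exp\big((54\log(6C_0))^2\big),\quad
  h:=\cH(\eps^2),\quad \eps':=16\Gamma h\eps^2/r^2 .
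\]
By~\eqref{eq:Hprop}, $\log(1+\log\eps^{-2})\le h\le\log\eps^{-2}$. For small
$\eps_0$ we therefore have $h\ge1$ and $\log(\eps'/\eps^2)\le h/2$. This implies
$\eps'<1$ and $\cH(\eps')\ge h/2$. Define
\[
  \tau_1:=1,\qquad
  \tau_{j+1}:=\max\{\tau\in\Sigma\cup(0,\eps']:\ \tau\le\tau_j/\Gamma\},
\]
and stop at the first $n$ with $\tau_{n+1}\le\eps'$. Then
$\tau_1,\dots,\tau_n\in\Sigma$ and $\tau_{n+1}\ge\eps'/\Gamma\ge\eps^2$. For
$j\le n$ let $h_j:=\log\log(\tau_j/\tau_{j+1})\ge1$. The interval
$(\tau_{j+1},\tau_j/\Gamma)$ does not meet $\Sigma$, so~\eqref{eq:Hprop} gives
\[
  h_j\le\cH(\tau_{j+1})-\cH(\tau_j)
  \le\log\Gamma+2\log\big(1+\log(\tau_j/\tau_{j+1})\big)\le(4+\log\Gamma)h_j .
\]
Summing over $j$, we get
\begin{equation}\label{eq:sumh}
  \frac{h}{2(4+\log\Gamma)}\le\sum_{j=1}^nh_j\le h .
\end{equation}
Define the unit vector $w\in\mathbb R^n$ by $w_j:=(h_j/\sum_lh_l)^{1/2}$. Then
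$w_j^2\ge1/h$.

Let $W:=\operatorname{diag}(\sqrt{\tau_1},\dots,\sqrt{\tau_n})$, and let $W'$ be
a diagonal operator on $\ell^2$ whose squared entries form a dense subset of
$\Sigma$. Let $\alpha_i:=2^{-i}/(18R)$ for $i\ge1$. For
$x=((x^i)_{i\ge1},x')\in X:=\ell^2(\mathbb N;\mathbb R^n)\times\ell^2$, consider
\[
  \min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad
  Wx^i=0,\quad \tfrac12\alpha_i\|x^i\|^2=0\quad(i\ge1),\qquad W'x'=0,
\]
where $Y$ is the corresponding $\ell^2$-space. At $(x_*,\lambda_*)=(0,0)$,
\ref{A1}--\ref{A4} hold with $M=2$, and the constraint spectrum is $\Sigma$.
Denote the multipliers of the two constraints on $x^i$ by
$-\ell^i\in\mathbb R^n$ and $\mu^i\in\mathbb R$. We start from
$\ell^i_0:=r2^{-i}w$ and $x^i_0:=W\ell^i_0$, with all other components equal to
zero. This point lies in $\cB_r$.

The system \eqref{eq:kkt1}--\eqref{eq:kkt2} decouples in $i$. With the index $i$
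omitted, it reads
\begin{align}
  W\ell_{k+1}&=(1+\alpha\mu_k)x_{k+1}+\alpha(\mu_{k+1}-\mu_k)x_k,\label{eq:l1}\\
  \rho_k(\ell_k-\ell_{k+1})&=Wx_{k+1},\label{eq:l2}\\
  \rho_k(\mu_{k+1}-\mu_k)&=\alpha\big(\ip{x_k}{x_{k+1}}-\tfrac12\|x_k\|^2\big).\label{eq:l3}
\end{align}
By assumption, $|\alpha\mu_k|\le\kappa:=2^{-i}/18$ for $k\le N$.

\subsection*{Part 2: Consequence of bounded multipliers}
Fix $i$. By~\eqref{eq:l2} and~\eqref{eq:l1},
\[
  \rho_k\big(\|\ell_k\|^2-\|\ell_{k+1}\|^2\big)\ge2\ip{W\ell_{k+1}}{x_{k+1}}
  \ge(2-4\kappa)\|x_{k+1}\|^2-2\kappa\|x_k\|^2
  \ge\|x_{k+1}\|^2-\tfrac18\|x_k\|^2 .
\]
By~\eqref{eq:l3},
$\rho_k(\mu_{k+1}-\mu_k)/\alpha\le\|x_{k+1}\|^2-\frac14\|x_k\|^2$. We subtract
the two inequalities, divide by $\rho_k$ and sum over $k$. This gives
$\sum_{k<N}\|x^i_k\|^2/\rho_k\le8(1+R/\alpha_i)$, and therefore
\begin{equation}\label{eq:budget}
  \sum_{i\ge1}4^{-i}\sum_{k<N}\frac{\|x_k^i\|^2}{\rho_k}\le150R^2 .
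\end{equation}

\subsection*{Part 3: Lower estimate for the error}
For $j\le n$ and $k\le N$, put $\Pi_{jk}:=\prod_{l<k}(1+\tau_j/\rho_l)$, and
choose $i=i(j,k)\ge1$ with $\Pi_{jk}\le2^i\le2\Pi_{jk}$. We claim that
\begin{equation}\label{eq:track}
  (x^i_k)_j\ge\tfrac r4\sqrt{\tau_j}\,w_j\,\Pi_{jk}^{-3}.
\end{equation}
Write $z_l:=(x^i_l)_j/\sqrt{\tau_j}$, $u_l:=(\ell^i_l)_j$ and
$b_l:=\tau_j/\rho_l$. Then \eqref{eq:l1} and \eqref{eq:l2} become
\[
  u_{l+1}=(1+\alpha\mu_l)z_{l+1}+\alpha(\mu_{l+1}-\mu_l)z_l,\qquad
  u_l=u_{l+1}+b_lz_{l+1}.
\]
We show by induction that $z_l>0$ and $|u_l-z_l|\le z_l/2$ for $l\le k$. This is
clear for $l=0$. If it holds for some $l<k$, then
\[
  (1+\alpha\mu_l+b_l)z_{l+1}=u_l-\alpha(\mu_{l+1}-\mu_l)z_l\ge(\tfrac12-2\kappa)z_l ,
\]
so $0<z_l\le4(1+b_l)z_{l+1}$. Since $1+b_l\le\Pi_{jk}\le2^i$, it follows that
\[
  |u_{l+1}-z_{l+1}|\le\kappa z_{l+1}+2\kappa z_l\le9\kappa(1+b_l)z_{l+1}\le z_{l+1}/2 ,
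\]
which completes the induction. In particular,
$u_l\le(1+2b_l)u_{l+1}\le(1+b_l)^2u_{l+1}$ for $l<k$. Hence
$z_k\ge\frac12u_k\ge\frac12r2^{-i}w_j\Pi_{jk}^{-2}$, and~\eqref{eq:track} follows.

\subsection*{Part 4: Counting the steps}
Inserting~\eqref{eq:track} and $4^{-i}\ge\frac14\Pi_{jk}^{-2}$
into~\eqref{eq:budget}, we obtain
\[
  \sum_{j=1}^nw_j^2\sum_{k<N}\frac{\tau_j}{\rho_k}\,\Pi_{jk}^{-8}\le C_0 .
\]
Call $j$ \emph{good} if the inner sum is at most $2C_0$. Then
$\sum_{j\text{ good}}w_j^2\ge\frac12$. For good $j$ and $k<N$ we have
$\Pi_{j,k+1}\le3C_0\Pi_{jk}^9$, and thus
\begin{equation}\label{eq:growth}
  \log(3C_0\Pi_{j,k+1})\le9\log(3C_0\Pi_{jk}).
\end{equation}
On the other hand, $\|x_N\|\le\eps$, \eqref{eq:track} and $w_j^2\ge1/h$ give
\begin{equation}\label{eq:final}
  \Pi_{jN}^6\ge\Gamma\tau_j/\eps'\ge\tau_j/\tau_{n+1}\ge\Gamma>2^6
  \qquad\text{for all }j\le n .
\end{equation}
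Let $k_j$ be the largest $k\le N$ with $\Pi_{jk}\le2$, and put $k_{n+1}:=N-1$.
By~\eqref{eq:final} and the monotonicity of $\tau_j$, we have
$0\le k_1\le\dots\le k_{n+1}$. We claim that
\begin{equation}\label{eq:pass}
  \Pi_{j,k_{j+1}+1}\ge(\tau_j/\tau_{j+1})^{1/6}\qquad\text{for }j\le n .
\end{equation}
For $j=n$ this is~\eqref{eq:final}. For $j<n$ and $k=k_{j+1}+1$, the inequality
$\Pi_{j+1,k}>2$ implies $\tau_{j+1}\sum_{l<k}\rho_l^{-1}\ge\log2$. Hence
$\Pi_{jk}\ge\tau_j\sum_{l<k}\rho_l^{-1}\ge\frac12\tau_j/\tau_{j+1}$, which
gives~\eqref{eq:pass}.

For good $j$, \eqref{eq:growth} and~\eqref{eq:pass} yield
$\frac16\log(\tau_j/\tau_{j+1})\le9^{k_{j+1}+1-k_j}\log(6C_0)$. Taking
logarithms and using the definition of $\Gamma$, we get
\[
  h_j\le(k_{j+1}-k_j)\log9+\tfrac12\log\log\Gamma\le(k_{j+1}-k_j)\log9+\tfrac12h_j .
\]
The good indices carry at least half of $\sum_jh_j$. Summing over them gives
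$\sum_jh_j\le4N\log9$, and~\eqref{eq:sumh} completes the proof.
\end{proof}

Take $r=\rho_0$ and $R=1$. Theorems~\ref{thm:main} and~\ref{thm:lower} then show
that, among equality constrained problems with a given $M\ge2$ and a given
$\Sigma$, Algorithm~\ref{alg} is optimal up to a factor that depends neither on
$\Sigma$ nor on $\eps\le\eps_0$. The lower bound makes no claim about iterations
that alter the subproblem or let the multipliers grow without bound.

\section{A simple example}\label{sec:ex}

We consider a special case of the control problem in~\cite[Section~6]{UW}. Let
$\Omega$ be a bounded domain with $C^2$-boundary, let $\bar q>0$, and for
$|q_d|\le\bar q$ consider
\[
  \min\ \tfrac12\|u\|_{L^2(\Omega)}^2+\tfrac12|q-q_d|^2\quad\text{s.t.}\quad
  -\Delta u+qu=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
We take $Y=L^2(\Omega)$, $K=\{0\}$ and
$X=(H^2(\Omega)\cap H_0^1(\Omega))\times\mathbb R$ with the norm
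$(\|\Delta u\|_{L^2}^2+q^2)^{1/2}$. The solution is $x_*=(0,q_d)$, and
$\lambda_*=0$ is a multiplier. For $d=(d_u,d_q)$,
\[
  Bd=-\Delta d_u+q_dd_u,\qquad \ip{Qd}{d}=\|d_u\|_{L^2}^2+d_q^2,\qquad
  \|\Delta d_u\|_{L^2}^2\le2\|Bd\|_{L^2}^2+2\bar q^2\|d_u\|_{L^2}^2 .
\]
Thus \ref{A1}--\ref{A4} hold with a constant $M$ that depends only on $\Omega$
and $\bar q$.

Let $\kappa_j$ be the Dirichlet eigenvalues of $-\Delta$. In the corresponding
eigenbasis, $BB^*$ is diagonal with entries $(1+q_d/\kappa_j)^2$. As $q_d$
approaches a resonance $-\kappa_j$, the smallest nonzero singular value of $B$
tends to zero, and the constant in the error bound~\eqref{eq:hoffman} blows up.
However, $\|B^*h\|\ge\frac12\|h\|$ on the closed span of the eigenfunctions with
$\kappa_j\ge2\bar q$. Corollary~\ref{cor:uniform} therefore applies with
$b=\frac12$ and $\nu=\#\{j:\kappa_j<2\bar q\}$. Started in a ball of fixed
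radius, Algorithm~\ref{alg} reaches accuracy $\eps$ in $O(\log\log(1/\eps))$
steps, uniformly for all $|q_d|\le\bar q$, including the resonances and all
values near them.

\end{document}
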